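# Evolvability from Waiting Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman proved that every concept class learnable from correlational statistical queries is evolvable in Valiant's model [Fel08]. We give a short, self-contained proof of this theorem in full generality: the learner may be randomized, evolution may start from any representation, and one representation class serves all accuracies.

The proof rests on one mechanism. The current hypothesis fades through neutral mutations, while two competing mutations offer to replace the faded part by the query function or by its negation. The time that passes before selection accepts one of them gives the numerical answer to the query. This removes the reduction to threshold queries used in earlier proofs, along with their separate constructions for coin flipping and re-initialization. The only outside result we use is Hoeffding's inequality.

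## 1 Introduction

In Valiant's model of evolvability [Val09], a hypothesis approaches an unknown ideal function through random mutation and selection. Selection sees only estimates of the correlation between each candidate and the ideal function. The corresponding notion in learning theory is the *correlational statistical query* (CSQ) [Kea98, BF02], which asks for such an estimate for any bounded function. A CSQ learner appears to be much stronger than evolution. It receives numerical answers, starts from a clean state, and may examine functions far worse than its present hypothesis. Nevertheless, Feldman showed that evolution can simulate it.

**Theorem 1.1 ([Fel08, Theorem 1.1])** *Suppose that a polynomial-time, possibly randomized, CSQ algorithm $\mathcal A$ learns a concept class $\mathcal C$ over a class of distributions $\mathcal D$. Then some evolutionary algorithm $N(\mathcal A)$ evolves $\mathcal C$ over $\mathcal D$, without initialization.*

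Feldman's proof is built in layers. Binary search first turns each query into comparisons with positive thresholds. A tree of representations, with a tolerance chosen for each threshold, then simulates a deterministic learner. For a randomized learner, the confidence is amplified and a tree of coin-flipping representations is added. Finally, to allow an arbitrary start, the terminal representations are given an accuracy test and a chain of mutations leading back to the root.

Later work strengthened the conclusion. Feldman showed that the theorem survives changes to the selection rule, and that a fixed tolerance suffices [Fel09]. The construction closest to ours is that of Kanade, Valiant and Vaughan [KVV10], who obtain resistance to drift by running Feldman's simulation repeatedly in a small component of the hypothesis. They also begin with threshold queries. They add intermediate states for restarting, refer to [Fel08] for randomization, and give a further argument to make the representation class independent of the accuracy. The survey [Rey20] likewise describes the route through threshold queries.

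### 1.1 Our Contribution

We prove Theorem 1.1 with one mutation rule, applied directly to the CSQ algorithm. Let $u$ be the current hypothesis, let $t$ be the tolerance of selection, and let $\phi$ be a query whose correlation with the ideal function is $p$. We let $u$ fade to $(1-\lambda)u$, increasing $\lambda$ in steps too small for selection to notice. At every step we offer the two mutations
$$(1-\lambda)u\pm\lambda\phi .$$
Both take values in $[-1,1]$, and they change the performance by $\pm\lambda p$. One of them becomes beneficial when $\lambda|p|$ reaches $t$, and at that moment $\pm t/\lambda$ is an estimate of $p$. If this takes too long, then $p$ and $t/\lambda$ are both small, so we force a choice and either sign gives a valid answer.

The remaining layers of the original proof then become unnecessary.

- For $\phi\equiv0$ the sign of the answer is a fair coin, so the same rule supplies randomness.
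- The rule works on top of any $u$. A new run of the learner can therefore begin as soon as the previous one ends, with no path back to an initial function.
- The number of generations in a run has a bound that does not depend on $t$. For small $t$, a good hypothesis therefore remains good through many further runs. It is enough to offer each run's output as a mutation, with no accuracy test and no prior amplification of the learner.

Several ingredients come from earlier work. From [Fel08] we take the ideas of storing answers in the representation, adding a multiple of the query to the hypothesis, ranking mutations by very unequal probabilities, shrinking a hypothesis by neutral steps, and drawing coins from ties. Rerunning the learner alongside the current hypothesis is from [KVV10]. What is new, to our knowledge, is using the shrinking itself as the measurement, together with the resulting simplification. The price is a polynomial number of generations per query instead of a logarithmic one, and neighborhoods of size four instead of three.

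### 1.2 Organization

Section 2 defines the two models. Section 3 gives the construction and the complete proof of Theorem 1.1.

## 2 Models and Notation

We use the models of [Fel08]. The ideal function $f\in\mathcal C$ maps $X_n=\{0,1\}^n$ to $\{-1,1\}$, and $D\in\mathcal D$ is a distribution on $X_n$. As in that paper, queries and hypotheses take values in $[-1,1]$ and may equally be viewed as randomized Boolean functions. The *performance* of such a function $u$ is
$$P(u)=\mathbf E_{x\sim D}[f(x)u(x)].$$
It is linear in $u$ and satisfies $|P(u)|\le1$. We may assume that the accuracy parameter $\epsilon$ lies in $(0,1]$. For a list $z$, we write $|z|$ for its number of entries and $z\circ a$ for the result of appending $a$. The empty list is $\sigma$.

### 2.1 Correlational Statistical Queries

A *valid answer* to a query $\phi:X_n\to[-1,1]$ of tolerance $\tau$ is any number within $\tau$ of $P(\phi)$. An oracle may choose among valid answers in any way, possibly at random and depending on earlier queries.

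An algorithm *CSQ learns* $\mathcal C$ over $\mathcal D$ if, for all $n$, $\epsilon$, $f\in\mathcal C$ and $D\in\mathcal D$, and for every such oracle, it outputs with probability at least $1/2$ a hypothesis $h$ with $P(h)\ge1-\epsilon$. Its running time, the evaluation time of its queries and hypothesis, and its inverse tolerances must be bounded by a polynomial in $n$ and $1/\epsilon$.

### 2.2 Evolvability

An *evolutionary algorithm* $N=(R,\mathrm{Neigh},\mu,t)$ has four components:

- a class $R$ of efficiently evaluatable representations of functions, which does not depend on $\epsilon$;
- for each $r\in R$, a set $\mathrm{Neigh}(r,\epsilon)\subseteq R$ of polynomial size that contains $r$;
- mutation probabilities $\mu(r,r',\epsilon)$ on this set;
- a tolerance $t(r,\epsilon)$ with $\mathrm{tu}^\eta\le t(r,\epsilon)\le\mathrm{tu}$, for some polynomial $\mathrm{tu}(1/n,\epsilon)$ and constant $\eta\ge1$.

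The last three must be computable in time polynomial in $n$, $1/\epsilon$ and the length of their input $r$. (The dependence on the input length is implicit in [Fel08], where $R$ contains representations built for accuracies down to $2^{-n}$.)

One *generation* from $r$ proceeds as follows. For every neighbor $r'$, an estimate $v(r')$ of $P(r')$ is obtained by averaging $f(x)r'(x)$ over $s$ fresh independent points drawn from $D$. The neighbor is *beneficial* if $v(r')-v(r)\ge t(r,\epsilon)$, and *neutral* if $|v(r')-v(r)|<t(r,\epsilon)$. The *pool* consists of the beneficial neighbors if there are any, and of the neutral ones otherwise. The next representation is drawn from the pool with probability proportional to $\mu$.

**Definition 2.1** *$N$ evolves $\mathcal C$ over $\mathcal D$ if there are polynomials $s$ and $g$ in $n$ and $1/\epsilon$ with the following property. For all $n$, $\epsilon$, $f\in\mathcal C$ and $D\in\mathcal D$, and every starting representation $r_0\in R$ on $X_n$, the representation $r_g$ reached after $g$ generations satisfies $P(r_g)>1-\epsilon$ with probability at least $1-\epsilon$.*

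We use Hoeffding's inequality in the following form [Hoe63]. The average of $s$ independent random variables in $[-1,1]$ differs from its expectation by more than $a$ with probability at most $2e^{-sa^2/2}$.

## 3 Evolutionary Algorithms from Waiting Times

In this section we prove Theorem 1.1.

### 3.1 The Construction

We run $\mathcal A$ with accuracy $\epsilon/2$. Let $m=(4n\lceil1/\epsilon\rceil)^c$ for a sufficiently large integer constant $c\ge1$, so that in particular $m\ge4/\epsilon$. By padding, we may assume that $\mathcal A$ first tosses exactly $m$ coins, then asks exactly $m$ queries of tolerance $1/m$, and then outputs a hypothesis. By clocking $\mathcal A$ and using the zero function as a default, we may assume that it does this in polynomial time whatever answers it receives. Its queries and output are given as circuits whose values are rationals truncated to $[-1,1]$.

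We read any list $z$ of rationals as a partial transcript of $\mathcal A$. The signs of the first $m$ entries are the coins, with $0$ counted as positive, and the next $m$ entries are the answers.

- If $|z|<m$, let $\phi_z\equiv0$.
- If $m\le|z|<2m$, let $\phi_z$ be the next query of $\mathcal A$.
- If $|z|\ge2m$, let $h_z$ be the output of $\mathcal A$.

The number of generations $g$, the tolerance $t$, the fading step $\delta$ and the fading limit $\Lambda$ are
$$g=40m^4,\qquad t=\frac1{2mg},\qquad \delta=\frac t{4m},\qquad \Lambda=3mt .$$
The sample size is any polynomial $s\ge8\delta^{-2}\ln(8/t)$.

**Representations.** A representation is a triple $r=(u,\lambda,z)$, and it computes the function $(1-\lambda)u$. Here $\lambda\in[0,1]$ is rational, $z$ is any list of rationals, and $u$ is any expression built from $[-1,1]$-valued circuits by negation and rational convex combinations. The class $R$ of all such triples does not depend on $\epsilon$.

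**Mutations.** The tolerance is $t$ at every representation. The neighbors of $r=(u,\lambda,z)$ are listed below, and $\mu$ is proportional to their weights.

1. The *waiting mutation* $(u,\lambda+\delta,z)$ has weight $1$. It is present only if $\lambda<\Lambda$.
2. Two *exits* have weight $t$ each. If $|z|<2m$, they are
$$\bigl((1-\lambda)u+b\lambda\phi_z,\ 0,\ z\circ(bt/\lambda)\bigr)\qquad\text{for } b\in\{-1,1\},$$
where $t/\lambda$ is read as $1$ when $\lambda=0$. If $|z|\ge2m$, they are
$$(h_z,0,\sigma)\qquad\text{and}\qquad((1-\lambda)u,0,\sigma).$$
3. The representation $r$ itself has weight $t^2$.

Since $\Lambda+\delta\le1$, all neighbors belong to $R$. This completes the definition of $N(\mathcal A)$.

### 3.2 Answering a Query

Fix $f\in\mathcal C$ and $D\in\mathcal D$. Call a generation *regular* if all its estimates are within $\delta/2$ of the true performances and the selected neighbor has maximum weight in the pool.

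From any representation, a generation is irregular with probability at most $4t$. Indeed, there are at most four estimates, so one of them is inaccurate with probability at most $8e^{-s\delta^2/8}\le t$. Moreover, the pool has at most three members of less than maximum weight, and each is selected with probability at most $t$.

The *gain* of a neighbor $r'$ of $r$ is $P(r')-P(r)$. In a regular generation it is within $\delta$ of $v(r')-v(r)$. Since $2\delta<t$, every neighbor with gain in $[-\delta,\delta]$ is then neutral.

**Claim 3.1** *A regular generation selects a beneficial exit if there is one. If there is none, it waits when $\lambda<\Lambda$ and selects an exit when $\lambda\ge\Lambda$. In all cases the performance drops by less than $2t$.*

**Proof:** The gain of $r$ is $0$ and the gain of the waiting mutation is $-\delta P(u)$, so both are neutral. Some exit has nonnegative gain: the two gains are $\pm\lambda P(\phi_z)$ if $|z|<2m$, and one of them is $0$ otherwise. That exit is beneficial or neutral. The stated choices now follow from the order of the weights. Finally, every member of the pool has gain greater than $-t-\delta$. □

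We divide the process into *stages*, each of which ends when an exit is selected. By Claim 3.1, a stage whose generations are regular lasts at most $\Lambda/\delta+1=12m^2+1$ generations, wherever it starts.

**Claim 3.2** *Suppose that a stage starts at $(u,0,z)$ with $|z|<2m$ and that its generations are regular. Then the number it appends to $z$ is within $1/m$ of $P(\phi_z)$.*

**Proof:** Let $p=P(\phi_z)$, and suppose that the stage leaves $(u,\lambda,z)$ by the exit with sign $b$. In the first generation both exits have gain $0$, so the stage waits at least once. Hence it waited at $\lambda-\delta$, where neither exit can have been beneficial. This gives $(\lambda-\delta)|p|<t+\delta$, and so
$$\lambda|p|<t+2\delta. \tag{1}$$

If the selected exit is beneficial, then $b\lambda p\ge t-\delta$, and in particular $\lambda\ge t/2$. Together with (1), this gives
$$\left|p-\frac{bt}\lambda\right|=\frac{|b\lambda p-t|}{\lambda}\le\frac{2\delta}{t/2}=\frac1m .$$
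Otherwise $\lambda\ge\Lambda$ by Claim 3.1, and (1) gives
$$\left|p-\frac{bt}\lambda\right|\le\frac{\lambda|p|+t}{\lambda}\le\frac{3t}{\Lambda}=\frac1m .\qquad\square$$

### 3.3 Convergence from Any Representation

We group the stages into *rounds*. A round ends when an exit is selected at a representation with $|z|\ge2m$. Every round has at most $2m+1$ stages, and every round after the first starts at a representation of the form $(u,0,\sigma)$. Call a completed round *bad* if all its generations are regular but the hypothesis offered in its last stage has $P(h_z)<1-\epsilon/2$.

**Claim 3.3** *For every $u$, a round that starts at $(u,0,\sigma)$ is bad with probability at most $1/2$.*

**Proof:** Condition on all generations in the first $m$ stages being regular. In these stages $\phi_z\equiv0$, so the two exits are both neutral and have equal weight. The choice between them affects none of the functions evaluated during these stages. The $m$ recorded signs are therefore independent fair coins, and the function reached does not depend on them.

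Consider an oracle that holds this function and answers a query $\phi$ as follows. It simulates one stage with $\phi$ in place of $\phi_z$, keeps the resulting function for the next query, and returns the appended number. From the first irregular generation onward, it instead returns $P(\phi)$ rounded to a multiple of $1/m$.

This oracle needs nothing from $\mathcal A$ except its queries, and by Claim 3.2 all its answers are valid. Up to the first irregular generation, the next $m$ stages of the round are distributed exactly as the interaction of $\mathcal A$ with this oracle. The probability of a bad round is thus at most the failure probability of $\mathcal A$, which is at most $1/2$. □

**Proof of Theorem 1.1:** Let $r_0\in R$ be arbitrary. The probability that one of the first $g$ generations is irregular is at most $4tg=2/m$. By Claim 3.3, applied conditionally on the past at the start of each round, the probability that rounds $2,\dots,m$ are all bad is at most $2^{1-m}\le1/m$. So with probability at least $1-3/m\ge1-\epsilon$ neither event occurs. We assume this from now on.

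The first $m$ rounds end within $m(2m+1)(12m^2+1)\le g$ generations. One of them is not bad, and so it offers a hypothesis with $P(h_z)\ge1-\epsilon/2$. Consider the last generation of that round. If the exit $(h_z,0,\sigma)$ is beneficial, it is selected, because the other exit has gain $0$. If it is not beneficial, the current performance already exceeds $P(h_z)-2t$. In both cases $P(r_i)>1-\epsilon/2-2t$ for some $i\le g$. By Claim 3.1,
$$P(r_g)>1-\frac\epsilon2-2t(g+1)\ge1-\frac\epsilon2-\frac2m\ge1-\epsilon .$$
Since $r_0$ was arbitrary, the same guarantee holds at every later generation. Hence any polynomial upper bound on $g$ serves in Definition 2.1.

It remains to check that $N(\mathcal A)$ is an evolutionary algorithm. A representation can be evaluated in time polynomial in its length. It has at most four neighbors, and these and their probabilities are computed by replaying $\mathcal A$ on $z$ and doing rational arithmetic. Representations also stay short. After the first exit, $\lambda$ is always a multiple of $\delta$, and each further exit adds at most one circuit and a few rationals of $O(\log m)$ bits. Thus $r_1,\dots,r_g$ have length polynomial in $n$, $1/\epsilon$ and the length of $r_0$. Finally, $t=1/(80m^5)$ satisfies $\mathrm{tu}^{15c+7}\le t\le\mathrm{tu}$ for $\mathrm{tu}=\epsilon/(2n)$. □

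## 4 Conclusions

Selection can report a correlation through the time it takes to accept a mutation of growing size. This measurement can be made on top of any hypothesis, which is why an arbitrary start needs no machinery of its own.

Two known strengthenings of Theorem 1.1 follow from the same proof with no extra work. First, the tolerance does not depend on the representation, as in [Fel09]. Second, the evolution is quasi-monotonic in the sense of [KVV10]: by Claim 3.1, with probability at least $1-\epsilon$ we have $P(r_i)\ge P(r_0)-2tg\ge P(r_0)-\epsilon$ for all $i\le g$. In addition, the neighborhoods are computed deterministically and every mutation has probability at least $t^2/4$. The construction therefore also meets Valiant's requirement that mutation probabilities be at least inverse polynomial [Val09].
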